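# Continuous Chain of Thought with Streaming Prefill Reduces to Explicit Search on Graphs Hidden Among Decoys

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous thought can mix many reasoning states, which raises the hope that a model can explore far more paths than it could list. Packing bounds do not settle this, because they assume that the mixed states must be recoverable from the thought. We prove a simulation theorem that assumes nothing about what thoughts encode.

In our setting, a bounded-degree graph receives random names and is hidden among decoys in a prompt of $v$ records. Here $v$ is polynomially larger than the graph and than the model's width, precision, memory and number of steps. The model is a finite-precision softmax transformer whose prompt keys and values are computed in one streaming pass, while its thoughts attend globally. Suppose it has constant depth and runs for $T$ steps with $S$-bit thoughts. We show that, on every such graph, its output distribution is reproduced up to small error by an explicit search that visits $O(1+TS/\log v)$ vertices in $O(T)$ rounds.

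A matching construction uses mixtures of vocabulary tokens. For every task on out-trees or undirected graphs in this setting, steps with $B\log v$-bit thoughts and rounds of $B$-wide search are therefore equivalent up to constant factors. In particular, one continuous rollout is worth $\Theta(B)$ self-consistency samples in the worst case.

## 1 Introduction

Chain of thought with continuous tokens (CoT2) feeds a mixture of token embeddings back to the model. Gozeten et al. (2025), following COCONUT (Hao et al., 2024), argue that this lets one rollout follow many traces. Under a linearity assumption, they show that base CoT2 aggregates all traces exactly. They also show that robustly recovering $B$ mixed states out of $v$ requires dimension $\Omega(B\log(v/B))$, and they propose this as the limit on parallelism.

A search, however, need not recover its states. A thought could hold hashes, Fourier coefficients, or weak evidence about a huge number of paths. The model can also reread its prompt and all its earlier activations. So the central question remains: **can some encoding make continuous thoughts explore more than an explicit list of states of the same size?**

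We answer it for graphs whose vertex names carry no information. Our results concern finite-precision models with streaming prefill (Assumption 1), on prompts padded with polynomially many decoy records. The class includes all finite-precision one-layer transformers. We make three contributions:

- **A simulation theorem for all encodings.** For constant depth and degree, $T$ steps with $S$-bit thoughts can be replaced by a search that visits $O(1+TS/\log v)$ vertices (Theorem 1). One searcher works for every graph and reproduces the whole output distribution. Only the bits fed back as thoughts are charged, although attention may read polynomially more.
- **A tight characterization of parallelism.** Mixtures of $O(B)$ tokens implement any search that follows $B$ outgoing adjacency lists per round (Proposition 2). On out-trees and undirected graphs, this determines the step complexity of every task up to constants (Corollary 3).
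- **Lower bounds for search tasks.** Lower bounds for explicit search now transfer to latent reasoning. We obtain tight bounds for exhaustive search and self-consistency, a polynomial bound for game trees, and an exponential bound for glued trees (Corollary 4).

Section 2 defines the setting, Section 3 gives the two simulations, and Section 4 applies them. Sections 5 and 6 cover earlier work and limitations. All proofs are in Appendix A.

## 2 Problem Setup

**Notation.** We write $[v]=\{1,\dots,v\}$. Logarithms are base 2, except for $\ln$.

**Search instances.** An instance $G$ is a directed graph with at most $N$ vertices, a root $r$, and labels $\tau(a)$ from a finite set $\Sigma$. It has no loops or parallel edges, and the out-neighbors of each vertex are ordered. Ignoring directions, every vertex has at most $\Delta$ neighbors, where $\Delta\ge2$. Distances also ignore directions. An undirected graph has each edge in both directions.

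**Explicit search.** A *searcher* is a randomized algorithm that initially knows only $r$. A *probe* of a known vertex returns its label, its ordered out-neighbors and its in-neighbors, which then become known. The searcher recognizes vertices it has seen before and learns nothing else from their identities. A *round* is a batch of probes to vertices known when the round starts. A *forward* searcher ignores in-neighbors. We count only probes and rounds.

**Prompts.** A *record* consists of a label and a list of at most $\Delta$ names from $[v]$. The *decoy law* $\mu$ draws a uniform label, a uniform list length in $\{0,\dots,\Delta\}$, and independent uniform names.

To form the prompt $X(G)$, give the vertices uniformly random distinct names $\nu(a)\in[v]$. Let $\omega_a$ be the record containing $\tau(a)$ and the names of the out-neighbors of $a$. Set $x(\nu(a))=\omega_a$, and draw every other entry of the table $x$ independently from $\mu$. The prompt lists $(u,x(u))$ for $u=1,\dots,v$, followed by $\nu(r)$. The model thus receives a large graph and a question about a small part of it.

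**Model.** The model has $L$ softmax attention layers. Its hidden dimension and the total head dimension of each layer are at most $d$. Position-wise maps are arbitrary, as in Sanford et al. (2023).

Activations and scores are multiples of $2^{-p}$ of magnitude below $2^p$, where $p\ge\log v$. A head subtracts the largest score, exponentiates, rounds each weight to a multiple of $2^{-p}$, sums exactly, and rounds the final quotient.

The model makes $T$ passes, the first at the root position. Pass $t$ produces a thought $z_t$, which is the input at the next position. This thought takes one of at most $2^S$ values and may be any function of the last hidden state and a random seed. The answer is produced in the same way after pass $T$, without the limit on its length.

**Assumption 1 (Streaming prefill).** *The keys and values at the record positions, for all layers, are computed by one left-to-right scan with a state of $W_0$ bits:*
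$$(h_u,\mathrm{KV}_u)=F_u(h_{u-1},x(u)),$$
*where the maps $F_u$ are arbitrary.*

The root and thought positions attend to all earlier positions in every layer. Their first-layer inputs may also depend on $h_v$, $\nu(r)$ and all earlier thoughts.

Assumption 1 holds with $W_0=0$ for every one-layer transformer, and whenever records are encoded separately. It also covers deep models whose global cache comes from sliding-window or recurrent layers, such as YOCO (Sun et al., 2024). It excludes several layers of global attention among the records themselves.

We call $s=\max\{T,L,d,p,S,W_0\}$ the *size* of the model. The number of parameters is unrestricted.

## 3 Theoretical Analysis of Parallel Exploration

### 3.1 Simulating Continuous Thoughts by Explicit Search

**Theorem 1 (Simulation).** *There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1/2$, let the model satisfy Assumption 1, and suppose*
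$$v\ge\big(sN\Delta|\Sigma|/\epsilon\big)^c .$$
*Then there is a searcher whose output on every instance $G$ is within total variation distance $\epsilon$ of the model's output on $X(G)$. It uses at most $4TL$ rounds and at most*
$$\min\left\{6(\Delta+1)^{4L+4}\Big(1+\frac{TS}{\log v}\Big),\ \ O\Big(\frac{\Delta^6\,TLdp}{\log v}\Big)\right\}$$
*probes.*

The first bound does not involve the width. The second is linear in the depth. For constant $L$ and $\Delta$, and a vocabulary of size polynomial in $v$, the theorem compares decoding strategies as follows.

| Decoding strategy | Bits per thought | Vertices probed |
|---|---|---|
| Pause tokens | $0$ | $O(1)$ |
| Discrete CoT | $O(\log v)$ | $O(T)$ |
| CoT2-MTS, which averages $K$ sampled tokens | $O(K\log v)$ | $O(TK)$ |
| Base CoT2, Dirichlet sampling, COCONUT | $O(dp)$ | $O(Tdp/\log v)$ |

**Interpretation.** Up to a constant factor, visiting a vertex costs as many thought bits as writing down its name. No superposition lowers this price.

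The proof splits the prompt into chunks, each of which reports its share of every attention sum. These reports can noticeably favor only a few name–record pairs. The searcher therefore treats a chunk as pure decoys until its real record is about to be favored. We call this event an *alarm*, and we show that alarms spread outward from the root.

The main step is to count alarms without charging for the reports. If all thoughts are guessed in advance, the $T$ passes can run together in $2L$ phases. An alarm far from the earlier ones is then a coincidence of probability $v^{-\Omega(1)}$. There are only $2^{TS}$ guesses, which can account for only $O(1+TS/\log v)$ coincidences.

**Remark.** Assumption 1 cannot simply be dropped. Consider an isolated root accompanied by either a two-cycle or two isolated vertices. No searcher distinguishes these instances. With global prefill, each record with a single pointer can check whether it points to an earlier record whose single pointer returns to it. A second layer detects any such record. Decoys create one with probability at most $\binom v2((\Delta+1)v)^{-2}\le1/18$.

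### 3.2 Simulating Explicit Search by CoT2

**Proposition 2 (Converse).** *Let $\Delta$ be constant and let $|\Sigma|,B,R\le v$. Consider a forward searcher with $R\ge1$ rounds and at most $B$ probes per round. It is simulated exactly on $X(G)$ by a two-layer model with*
$$W_0=0,\quad T=R,\quad d=O(RB),\quad p=O(\log v),\quad S=O(B\log v).$$
*Each thought is a uniform mixture of $O(B)$ token embeddings, produced by a linear softmax head. If the searcher keeps only its seed and $O(B\log v)$ bits between rounds, storing vertices by name, then one layer and $d=O(B)$ suffice.*

The last case includes beam search with $O(\log v)$-bit scores.

A *task* assigns a set of acceptable answers to each instance in some family. Let $R_B(\delta)$ be the least positive number of rounds in which a searcher with $B$ probes per round solves the task with error at most $\delta$ on every instance.

**Corollary 3 (Steps equal rounds).** *Fix $\Delta$, $\Sigma$ and $L\ge2$. Consider any task on out-trees, or on undirected graphs, and let $B\le N$.*

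1. *Every model that satisfies the hypotheses of Theorem 1, has $S=O(B\log v)$ and errs with probability at most $\delta$ needs $T=\Omega(R_B(\delta+\epsilon))$.*
2. *If $v\ge(N/\epsilon)^{c'}$ for a sufficiently large constant $c'$, some such model has $T\le R_B(\delta)$.*

## 4 Results and Discussion for Search Tasks

**Corollary 4.** *Consider a constant-depth model satisfying the hypotheses of Theorem 1 with $\epsilon=1/10$, and put $B=1+S/\log v$. Suppose it succeeds with probability at least $2/3$ on every instance of one of the following tasks.*

1. ***Exhaustive search.*** *Deciding whether a complete binary tree with $N$ vertices has a leaf labeled 1 requires $T=\Omega(N/B+\log N)$.*
2. ***Self-consistency.*** *Let $k\ge128$ be a power of two, let $m\ge\log k$, and put $\delta=1/(8\sqrt k)$. Below each leaf of a complete binary tree with $k$ leaves, attach a path of length $m$ that ends in a bit. Estimating within $\delta$ the probability that a uniformly random trace ends in 1 requires $T=\Omega(m+m/(B\delta^2))$.*
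3. ***Game trees.*** *Evaluating a complete alternating binary AND/OR tree with $n$ leaves requires $TB=\Omega(n^{0.753})$.*
4. ***Glued trees.*** *Join the leaves of two binary trees of height $m$ by a random alternating cycle, with all edges undirected. Starting at one root, reading a bit stored at the other requires $TB=2^{\Omega(m)}$.*

*The bounds in items 1 and 2 are attained up to constant factors by the models of Proposition 2.*

**Tracking all traces.** By item 1, covering $2^m$ paths in $O(m)$ steps requires $dp=\Omega(2^m\log v/m)$. Exponential dimension, which the subset-sum construction of Gozeten et al. uses, is thus unavoidable for generic exhaustive search at logarithmic precision. This says nothing about subset sum itself, whose states have arithmetic names.

**The value of one rollout.** By item 2, a rollout of $O(m)$ steps achieves accuracy $\delta$ only if $B=\Omega(\delta^{-2})$. This is the number of samples that ordinary self-consistency needs. Exact one-shot aggregation under a linearity assumption therefore carries a cost in dimension.

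**Classical and quantum superposition.** A quantum walk crosses glued trees with polynomially many queries (Childs et al., 2003). Item 4 shows that the continuous thoughts considered here cannot match it.

## 5 Related Work

The closest work is Gozeten et al. (2025), whose packing bound suggested the ratio of thought size to $\log v$. Zhu et al. (2025) construct breadth-first search in superposition. Xu and Sato (2025) compare latent and discrete reasoning through circuit classes, obtaining separations under complexity assumptions. Recent studies examine whether trained models use superposition (Rizvi-Martel et al., 2026), how mixtures collapse (Backour, 2026), and how effective rank limits the number of stored states (arXiv:2612.26327). Theorem 1 addresses a different quantity: the search performed by an entire computation, under any encoding.

Splitting attention sums among players is due to Sanford et al. (2023). Peng et al. (2024) use it to bound the chain-of-thought length of one-layer models on function composition. Chen et al. (2024) prove lower bounds for multi-layer decoders on a composition task. They allow global prefill, which we do not, but their bound concerns a single pass. Amiri et al. (2025) and Barceló et al. (2025) bound reasoning length for hard attention. Enumerating short thought sequences to remove sequential dependence is a known device in circuit simulations; see Xu and Sato (2025, Lemma 3.13).

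Our result is a lifting theorem in the tradition of Raz and McKenzie (1999) and Göös et al. (2017). Treating inputs as random until a transcript singles them out follows that work, presampling (Unruh, 2007; Coretti et al., 2018), and pointer-chasing arguments (Nisan and Wigderson, 1993; Mao et al., 2025). Random names play the same role as in generic groups (Shoup, 1997). Standard lifting charges all communication and yields an unrestricted decision tree. Here only the thoughts are charged, and the resulting algorithm must reach every vertex from the root.

## 6 Conclusion

For finite-precision models with streaming prefill, on graphs hidden among decoys, continuous reasoning is no stronger than explicit parallel search of the same bandwidth, up to factors depending on depth and degree. A larger advantage must use something outside this setting, such as structured state names, global prefill, or a prompt that is small relative to the graph or the model. We have not determined what global prefill adds on trees. We also leave open the optimal dependence on depth and the least number of decoys required.

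# Appendix

## A Theoretical Details

Sections A.1–A.6 prove Theorem 1. Sections A.7 and A.8 prove the remaining statements.

### A.1 From Transformers to Protocols

Fix the model's seed. The searcher will draw this seed itself, so it suffices to treat a deterministic model. Split $[v]$ into $P=\lceil10N^2/\epsilon\rceil$ intervals, called *chunks*, each of size at most $2v/P$. Each chunk holds its part of the table. We also write $\mu$ for the product law of a table of decoys.

A *$(T,J,W,S)$-protocol* proceeds on a public blackboard.

1. In the prefill, the chunks write $W$ bits each, in order. Each message depends on the chunk's table and on earlier messages. Then $\nu(r)$ is announced.
2. There follow $T$ steps of $J$ phases each. In phase $\ell$ of step $t$, every chunk writes $W$ bits. These depend only on its table, the prefill, $\nu(r)$, the thoughts $z_{<t}$, and messages from phases $\ell'<\ell$ of steps $t'\le t$.
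3. After step $t$, the thought $z_t\in\{0,1\}^S$ is any function of the blackboard. So is the final answer.

**Lemma 5.** *With $W=W_0+O(dp)$, the model is computed both by a $(T,2L,W,S)$-protocol and by a $(2TL,1,W,O(dp))$-protocol.*

*Proof.* In the prefill, each chunk writes the scan state at the end of its interval. Each chunk can then compute all its keys and values.

An attention layer takes two phases. First, each chunk writes its largest score for each head. The scores of the root and thought positions are determined by lower layers, so the overall maxima become public. Second, each chunk writes its sums of rounded weights and weighted values. These messages have $O(dp)$ bits and determine the layer's output.

At step $t$, the queries of a layer depend only on $h_v$, $\nu(r)$, $z_{<t}$ and the outputs of lower layers at steps up to $t$. The same holds for that layer's keys and values at the root and thought positions. This gives the first protocol.

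For the second, make each phase its own step. Let the preceding thought consist of the queries or maxima that this phase needs. The very first queries depend only on $h_v$ and $\nu(r)$. ∎

From now on, $T,J,W,S$ denote the parameters of either protocol. Theorem 1 follows once we simulate it with $2TJ$ rounds and
$$6(\Delta+1)^{2J+4}(1+TS/\log v)\tag{1}$$
probes.

### A.2 Cells and Alarms

Let $\Pi$ be the protocol in its natural order. Its *stage* 0 is the prefill, and its later stages are the $TJ$ phases.

For each $z\in\{0,1\}^{TS}$, define a protocol $\Pi^z$ by replacing the thoughts with $z$ and reordering the messages. Its stage 0 is the prefill. Its stage $\ell\in[J]$ contains the phase-$\ell$ messages of all steps. Rule 2 makes this order valid. If the true thoughts equal $z$, then $\Pi$ and $\Pi^z$ write the same messages.

Each of these protocols writes $C=PW(TJ+1)$ bits, which we view one at a time. Before a chunk writes a bit, consider the set of its tables that are consistent with its earlier bits. The next bit splits this set into two *cells*. We say that the run *meets* both cells and *takes* one. All our protocols have the following property.

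> **(P)** In a stage after the prefill, the cells met by a chunk depend only on $\nu(r)$, earlier stages, and that chunk's own bits.

Set
$$\eta=\frac{\epsilon}{20N},\qquad C'=C+TS+2+\log\frac{10|\Sigma|(\Delta+1)v^{\Delta+1}}{\epsilon}.$$
A cell $A$ is *tiny* if $\mu(A)<2^{-C'}$. For a cell that is not tiny, define its *alarm set*
$$\mathrm{Al}(A)=\{(u,\omega):\ u\text{ is in the chunk of }A,\ \ \mu(A\mid x(u)=\omega)>(1+\eta)\mu(A)\}.$$
For a tiny cell, put $\mathrm{Al}(A)=\emptyset$. For a transcript $\pi$, let $\mathrm{Al}(\pi)$ be the union of the alarm sets of the cells it meets. Call any union of at most $2C$ alarm sets *sparse*. In particular, $\mathrm{Al}(\pi)$ is sparse.

Let $D(a)$ consist of $a$ and its out-neighbors, and put $D(H)=\bigcup_{a\in H}D(a)$. The pair $\theta_a=(\nu(a),\omega_a)$ depends only on $G$ and the names in $D(a)$.

**Lemma 6.** *Let $\mathcal C$ be a fixed sparse set. If the names in $D(a)$ are independent and uniform, then*
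$$\Pr[\theta_a\in\mathcal C]\le\beta:=\frac{6|\Sigma|(\Delta+1)CC'}{\eta^2v}.$$

*Proof.* Let $A$ be a cell that is not tiny, and put $\rho_u(\omega)=\mu(A\mid x(u)=\omega)/\mu(A)$. This is the density of coordinate $u$ under $\mu(\cdot\mid A)$. Relative entropy with respect to a product measure is superadditive, and $\mathbb E_\mu\rho_u=1$. Hence
$$\sum_u\mathbb E_\mu[\rho_u\ln\rho_u-\rho_u+1]\le\ln\frac1{\mu(A)}\le C'.$$
The integrand is nonnegative, and it is at least $\eta^2/3$ when $\rho_u>1+\eta$. So a uniform name paired with an independent decoy record lies in $\mathrm{Al}(A)$ with probability at most $3C'/(\eta^2v)$.

Since $G$ has no loops or parallel edges, the names in $\theta_a$ are independent. Its law therefore has density at most $|\Sigma|(\Delta+1)$ relative to such a pair. Sum over the $2C$ cells. ∎

The numerator of $\beta$ and $1/\eta$ are polynomial in $sN\Delta|\Sigma|/\epsilon$, because $\log v\le p\le s$. A sufficiently large $c$ thus gives $P\le v$ and
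$$(J+1)N\beta\le v^{-1/2}\le\epsilon/40.\tag{2}$$

We next discard two rare events. Draw the names independently and uniformly, and let $\mathsf{Sep}$ be the event that they lie in distinct chunks. It fails with probability at most $N^2/P\le\epsilon/10$. On $\mathsf{Sep}$, build the table as in Section 2.

Given such names, each chunk's table has density at most $|\Sigma|(\Delta+1)v^\Delta$ relative to $\mu$. Across $\Pi$, all $\Pi^z$ and all root names, there are at most $v\,2^{C+TS+2}$ cells. By the choice of $C'$, the probability that some table lies in a tiny cell is at most $\epsilon/10$.

Let $\mathbb P$ be the sub-probability measure that remains after discarding both events. It has mass at least $1-\epsilon/5$. It is pointwise at most the true joint law of names and prompt, since that law only conditions the names on being distinct.

### A.3 The Lazy Run

Fix a protocol $\Gamma$, either $\Pi$ or some $\Pi^z$. Its *lazy run* draws independent uniform names and gives every chunk an independent table of decoys.

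Just before a chunk writes a bit, it *tests* each vertex $a$: does $\theta_a$ lie in the alarm set of either of the two cells? At the chunk's first positive test, $a$ is *opened*. The chunk then redraws its table from $\mu$, conditioned on its earlier bits and on $x(\nu(a))=\omega_a$. The positive test guarantees that this condition has positive probability.

A chunk redraws at most once. Ties, which occur only outside $\mathsf{Sep}$, are broken in a fixed order. Let $\mathbb Q_\Gamma$ be the law of this run.

The *auxiliary randomness* consists of the initial tables and one seed per chunk for its redraw. We will compare the lazy run with variants that use the same auxiliary randomness but test fewer vertices. Such a variant reads only the root's name and the names in $D(a)$ for the tested vertices $a$.

On $\mathsf{Sep}$, the opened vertices are exactly those with $\theta_a\in\mathrm{Al}(\pi)$. Their opening times are also determined by $(\nu,\pi)$. We use this to speak of openings under $\mathbb P$ as well.

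**Lemma 7 (Domination).** *For every event $\mathcal F$ determined by the names and the transcript of $\Gamma$,*
$$\mathbb P(\mathcal F)\le(1+\epsilon/10)\,\mathbb Q_\Gamma(\mathcal F\cap\mathsf{Sep}).$$

*Proof.* Fix $(\nu,\pi)$ with positive $\mathbb P$-mass. The names are separated, and no cell taken by $\pi$ is tiny. Given $\nu$, the probability of $\pi$ factors over chunks, both for the real table and for the lazy run. Let $A$ be the last cell taken by a chunk.

If the chunk contains no real name, both factors equal $\mu(A)$. Otherwise it contains one name $\nu(a)$. Write $\mu_a=\mu(\cdot\mid x(\nu(a))=\omega_a)$, so that the real factor is $\mu_a(A)$. There are two cases.

- If $a$ is never opened, the lazy factor is $\mu(A)$. Since $\theta_a\notin\mathrm{Al}(A)$, the ratio of the real factor to the lazy one is at most $1+\eta$.
- If $a$ is opened when the consistent set is $A_0$, the lazy factor is $\mu(A_0)\mu_a(A)/\mu_a(A_0)$. The ratio is then $\mu_a(A_0)/\mu(A_0)$. The set $A_0$ is either the whole space or a taken cell that raised no alarm for $a$. So this ratio is also at most $1+\eta$.

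The product of the ratios is at most $(1+\eta)^N\le1+\epsilon/10$. ∎

### A.4 Openings Are Local

Call a run of $\Pi$ *local* if two conditions hold:

- no vertex is opened in stage 0;
- for each vertex $a$ opened later, $D(a)$ contains $r$ or meets $D(a')$ for some $a'$ opened in an earlier stage.

**Lemma 8.** $\mathbb P(\text{the run is not local})\le\epsilon/10$.

*Proof.* We first work under $\mathbb Q_\Pi$, on $\mathsf{Sep}$.

Run the prefill with no tests. Its alarm set is sparse and independent of all names. If the lazy run opens a vertex in stage 0, the first such vertex has $\theta_a$ in this set. By Lemma 6, this has probability at most $N\beta$.

Now fix $a$ with $r\notin D(a)$. Consider the variant that never tests a vertex $a'$ with $D(a')\cap D(a)\ne\emptyset$. Its transcript $\pi'$ is independent of the names in $D(a)$.

Suppose $a$ violates the second condition in stage $\ell$. The two runs then agree before stage $\ell$. The chunk containing $\nu(a)$ has its initial table in both. By (P), it meets the same cells in both runs until the lazy run opens $a$. Hence $\theta_a\in\mathrm{Al}(\pi')$, which has probability at most $\beta$.

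Summing over $a$ bounds the lazy probability of a nonlocal run by $2N\beta$. Lemma 7 and (2) give $\mathbb P$-mass at most $4N\beta\le\epsilon/10$. ∎

### A.5 Thought Bits Bound the Number of Openings

Set
$$k_0=\lceil2TS/\log v\rceil+2,\qquad M=k_0(\Delta+1)^{2J+2}.$$

**Lemma 9.** *The $\mathbb P$-mass of runs of $\Pi$ with no opening in stage 0 and more than $M$ openings in total is at most $\epsilon/10$.*

*Proof.* Fix $z$. Any transcript of $\Pi^z$ can be rearranged into the natural order, giving a bit string $\bar\pi$. Define
$$F_{J+1}=\{a:\theta_a\in\mathrm{Al}(\bar\pi)\},$$
where the cells are those of $\Pi$. When the true thoughts equal $z$, this is the set of vertices opened by $\Pi$.

Let $\mathcal F_z$ be the event that stage 0 has no opening and $|F_{J+1}|>M$. We will prove
$$\mathbb Q_{\Pi^z}(\mathcal F_z\cap\mathsf{Sep})\le2v^{-k_0/2}.\tag{3}$$
Lemma 7 and a union bound over $z$ then give mass at most $4\cdot2^{TS}v^{-k_0/2}\le4/v\le\epsilon/10$.

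*Choosing sources.* In the lazy run of $\Pi^z$, let $F_\ell$ be the set opened in stage $\ell$, for $\ell\in[J]$. Put $U_0=\{r\}$. For $\ell=1,\dots,J+1$, choose a maximal set $H_\ell\subseteq F_\ell$ of *sources* such that the sets $D(a)$, $a\in H_\ell$, are pairwise disjoint and avoid $U_{\ell-1}$. Then define
$$E_\ell=\{a: D(a)\text{ meets }U_{\ell-1}\cup D(H_\ell)\},\qquad U_\ell=D(E_\ell).$$
Maximality gives $F_\ell\subseteq E_\ell$. We also have $U_{\ell-1}\cup D(H_\ell)\subseteq U_\ell$.

By induction, each vertex of $E_\ell$ is within distance $2\ell$ of the root or a source. If there are $k$ sources in total, then
$$|F_{J+1}|\le(k+1)(\Delta+1)^{2J+2}.$$
So $\mathcal F_z$ implies $k\ge k_0$.

*The probability of given sources.* Fix a sequence $(H_1,\dots,H_{J+1})$ with the stated disjointness and total size $k$. Together with $G$, it determines all $E_\ell$ and $U_\ell$.

Consider the variant that tests nothing in stage 0 and tests only $E_\ell$ in stage $\ell$. Its state after stage $\ell$ depends only on the auxiliary randomness and the names in $U_\ell$. From this variant we define sparse sets $\mathcal C_1,\dots,\mathcal C_{J+1}$:

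- For $\ell\le J$, let $\mathcal C_\ell$ be the union of the alarm sets that would be met in stage $\ell$ if every chunk kept its table from the end of stage $\ell-1$.
- Let $\mathcal C_{J+1}=\mathrm{Al}(\bar\pi)$, computed from the variant's transcript.

Each $\mathcal C_\ell$ depends only on the auxiliary randomness and the names in $U_{\ell-1}$.

Suppose $\mathsf{Sep}$ holds, the lazy run opens nothing in stage 0, and it produces the fixed sequence of sources. Since $F_\ell\subseteq E_\ell$, it coincides with the variant. Moreover,
$$\theta_a\in\mathcal C_\ell\qquad\text{for all }\ell\text{ and all }a\in H_\ell.\tag{4}$$
For $\ell\le J$, this follows from (P), because the chunk of $a$ keeps its table until $a$ is opened. For $\ell=J+1$, it is the definition of $F_{J+1}$.

To bound the probability of (4), we no longer impose $\mathsf{Sep}$. Condition on the auxiliary randomness and the names in $U_{\ell-1}$. This fixes $\mathcal C_\ell$ and all conditions in (4) with smaller index. The pairs $\theta_a$, $a\in H_\ell$, use disjoint sets of names outside $U_{\ell-1}$. By Lemma 6, they all lie in $\mathcal C_\ell$ with probability at most $\beta^{|H_\ell|}$. Thus (4) has probability at most $\beta^k$.

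*Summing over sources.* There are at most $((J+1)N)^k$ sequences of total size $k$. By (2),
$$\mathbb Q_{\Pi^z}(\mathcal F_z\cap\mathsf{Sep})\le\sum_{k\ge k_0}\big((J+1)N\beta\big)^k\le2v^{-k_0/2},$$
which is (3). ∎

### A.6 Proof of Theorem 1

The searcher draws the auxiliary randomness. It gives each vertex an independent uniform name when it first sees that vertex. It simulates stage 0 of $\Pi$ with no tests.

Before each later stage, let $O$ be the set opened so far, and put $U=\{r\}\cup D(O)$. All vertices of $U$ are known. The searcher probes the unprobed vertices of $U$ in one round, and their unprobed in-neighbors in a second round. It now knows $\theta_a$ for every $a$ such that $D(a)$ meets $U$. It simulates the stage, testing exactly these vertices.

If more than $M$ vertices are opened, it stops with an arbitrary answer. Otherwise it returns the protocol's answer. It uses $2TJ$ rounds, and the number of probes is at most
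$$(\Delta+1)\big(1+(\Delta+1)M\big)\le2(\Delta+1)^2M.$$
Since $k_0\le3(1+TS/\log v)$, this is at most (1).

Let $\mathcal H$ be the set of pairs $(\nu,\pi)$ with separated names whose run is local and has at most $M$ openings. Lemmas 8 and 9 give $\mathbb P(\mathcal H)\ge1-2\epsilon/5$. Whenever the lazy run lies in $\mathcal H$, the searcher's run coincides with it.

By Lemma 7, both the model and the searcher therefore give each $(\nu,\pi)\in\mathcal H$ probability at least $\mathbb P(\nu,\pi)/(1+\epsilon/10)$. The answer is a function of this pair. Hence the two output laws have total variation distance at most
$$1-\frac{1-2\epsilon/5}{1+\epsilon/10}\le\epsilon.$$
Averaging over the seed preserves this bound. Substituting the two protocols of Lemma 5 into (1) gives the two probe bounds, each with $4TL$ rounds. We use whichever searcher has the smaller bound. ∎

### A.7 Proofs of Proposition 2 and Corollary 3

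*Lookup.* Give candidate position $u\in[v]$ the key $(2u,-u^2)$, and give all other positions the key $(0,0)$. Put $\kappa=p+2$. The query $\kappa(y,1)$ assigns score $\kappa(y^2-(u-y)^2)$ to $u$. Position $y$ wins by at least $\kappa$, so every other weight rounds to zero. One head thus retrieves the value at $y$ exactly. Precision $p=O(\log v)$ suffices.

*Writing a thought.* Let $b=O(B)$ be a power of two with $b\ge B$. Use tokens $(j,y)\in[b]\times[v]$. The embedding of $(j,y)$ has $(y,1)$ in block $j$ and zeros elsewhere.

To transmit $y_1,\dots,y_b$, give token $(j,y)$ the logit $-\kappa(y-y_j)^2$. These logits are linear in a hidden state containing $1$ and all $y_j$ and $y_j^2$. With the same rounding as in attention, the softmax is uniform on the tokens $(j,y_j)$. Their average embedding determines every $y_j$ and has at most $v^b$ possible values.

*Simulation.* Each thought lists the names to probe in the next round, padded with the root's name. The first layer uses $R$ lookup heads to collect the root's name and all thoughts so far. The second uses $RB$ heads to retrieve all the corresponding records. Heads for future rounds are ignored.

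The final map now has the searcher's complete history and its seed. It computes the next probes or the answer. Real records point only to real records, and names are distinct, so the simulation is exact.

If the searcher's memory fits in $O(B)$ words from $[v]$, put these words in the thought as well. One layer with $B$ lookup heads then performs each round. This proves Proposition 2. ∎

For part 1 of Corollary 3, Theorem 1 gives a searcher with $O(T)$ rounds and $O(TB)$ probes. Splitting each round into batches of at most $B$ probes leaves $O(T)$ rounds.

For part 2, in-neighbors give no new information on out-trees or undirected graphs, so an optimal searcher can be taken to be forward. It needs at most $N$ rounds. Proposition 2 gives a model of size $O(N^2+N\log v)$, which satisfies the hypothesis of Theorem 1 when $c'$ is large enough. ∎

### A.8 Proof of Corollary 4

Theorem 1 supplies a searcher with $O(T)$ rounds, $O(TB)$ probes and success probability at least $17/30$.

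*Item 1.* Compare the all-zero labeling with a labeling that has one uniformly random marked leaf. With $q$ probes, the acceptance probabilities differ by at most $q$ divided by the number of leaves. They must differ by at least $2/15$, so $q=\Omega(N)$. Reaching any leaf also takes $\Omega(\log N)$ rounds. Breadth-first search in batches of $\lfloor B\rfloor$ attains the bound.

*Item 2.* Choose the $k$ bits independently and uniformly. With at most $km/2$ probes, the searcher sees at most $k/2$ of them. Conditional on its view, the sum of the others is binomial with at least $k/2$ trials. Each value of this sum has probability at most $\sqrt{2/k}$.

A given estimate is correct for at most $2\delta k+1$ values of the sum. The success probability is therefore at most
$$(\sqrt k/4+1)\sqrt{2/k}<1/2.$$
Hence $TB=\Omega(km)=\Omega(m/\delta^2)$. With fewer than $m$ rounds, no bit is seen and the same estimate applies, so $T=\Omega(m)$. Following all $k$ paths in batches attains the bound.

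*Item 3.* Every randomized algorithm that evaluates this formula with error bounded by a constant below $1/2$ reads $\Omega(n^\gamma)$ leaves in the worst case, where $\gamma=\log((1+\sqrt{33})/4)>0.753$ (Saks and Wigderson, 1986; Santha, 1995). Each probe reads at most one leaf.

*Item 4.* Childs et al. (2003) prove that a classical algorithm making at most $2^{m/6}$ neighbor queries to randomly named glued trees finds the second root with probability at most $4\cdot2^{-m/6}$. Order the neighbor lists randomly, choose the hidden bit uniformly, and label all other vertices 0. Our searcher can be run with their oracle until it finds the second root. Unless it does so, it guesses the bit with probability $1/2$. For large $m$, success probability $17/30$ therefore requires more than $2^{m/6}$ probes. ∎
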